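# Global Convergence Criteria for Randomly Relaxed Generalized Gradient Methods in Nonconvex Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a simultaneous generalized gradient method for consistent systems $f_i(x)\le 0$, $(i\in I)$. Its only random ingredient is a relaxation factor drawn uniformly from $(0,2)$. We assume a growth condition at infinity, and that the squared residual is smooth, with simple nonzero Hessian eigenvalues, at its infeasible stationary points. Infeasible local minima are allowed. For $C^1$ functionals, the method almost surely has a feasible cluster point, from every nonstationary initial point, if and only if every invariant affine subspace of positive dimension contains a solution. For generic polynomial systems of degree at least three, with a real solution and none at infinity, it converges almost surely from all but finitely many initial points. After a generic rescaling of the distances, its projection version almost surely solves every consistent intersection problem for compact semialgebraic sets to any tolerance, again from all but finitely many initial points.

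**Keywords:** Nonconvex feasibility problem, generalized gradient method, projection method, random relaxation, global convergence, invariant flat.

## 1. Introduction

Let $f_i$, $(i\in I)$, be finitely many locally Lipschitz functionals on $\mathbb R^n$. We seek a point of the set $C$, assumed nonempty, defined by

$$f_i(x)\le 0,\qquad (i\in I). \tag{1}$$

An equation is treated as a pair of opposite inequalities. Butnariu and Mehrez [1] asked when (1) is solved by a *generalized gradient method*

$$x^{k+1}\in x^k-\lambda_k\sum_{i\in I}w_k(i)\,\partial f_i(x^k), \tag{2}$$

where $\partial f_i$ is the Clarke generalized gradient [5], $\lambda_k\ge0$, and $w_k$ is a probability vector. They proved global convergence of a class of such methods, assuming in particular that the envelope $\max_i f_i$ is convex, and they raised the problem of weakening this assumption.

The difficulty is that a nonconvex residual can have infeasible local minima. Later convergence theorems avoid them in one of two ways. Global results use a substitute for convexity, such as the zero-convexity of Censor and Reem [3]. Local results, for subgradient methods ([4], [6]) and for projections ([9], [14]), start near $C$.

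Here we allow infeasible local minima and arbitrary initial points. We take the extrapolated simultaneous method, a classical instance of (2), and choose its relaxation factor at random in the usual interval $(0,2)$. The direction is never perturbed, and there are no restarts or line searches.

Theorem 1 assumes a growth condition and nondegenerate stationary points. It shows that, for smooth functionals, the only obstruction to global success is an affine subspace which misses $C$ and to which the search direction is everywhere tangent. It also gives a sufficient condition for two nonsmooth classes. Theorem 2 applies this condition to generic polynomial systems. Theorem 3 applies it, after rescaling, to arbitrary compact semialgebraic sets with a common point.

The step we use goes back to Cauchy [2], who proposed it, with the factor $1/2$, for systems of equations. Its convex theory is due to Polyak [16], Pierra [15] and Dos Santos [7]. Raydan and Svaiter [17] studied random relaxation of steepest descent for convex quadratics.

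The closest earlier result known to us is due to Sumi [19]. For complex polynomials in one variable, Newton's method with suitable random complex relaxations almost surely finds a root from all but finitely many initial points. This contrasts with McMullen's impossibility theorem for deterministic rational iterations [12]; see [18] for iterations that also use complex conjugation. Theorem 2 is a counterpart of Sumi's theorem for generic real systems in any dimension. Two difficulties are new in this setting: the residual has infeasible local minima, and each step is random along one line only. The second also distinguishes our results from those on annealing [10], where noise is added in all directions.

## 2. Statement of results

Write $f_i^+=\max(f_i,0)$, let $d(x,A)$ be the distance from $x$ to $A$, and put

$$\rho(x)=\Big(\sum_{i\in I}f_i^+(x)^2\Big)^{1/2},\qquad F=\tfrac12\rho^2,\qquad \nu(x)=\sum_{i\in I}f_i^+(x)\,\xi_i(x),$$

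where $\xi_i(x)\in\partial f_i(x)$ are Borel selections. The *randomly relaxed generalized gradient method* (RGM) is

$$x^{k+1}=x^k-\alpha_k\,\frac{\rho(x^k)^2}{\|\nu(x^k)\|^2}\,\nu(x^k), \tag{3}$$

where the $\alpha_k$ are independent and uniformly distributed on $(0,2)$. If $\nu(x^k)=0$, we put $x^{k+1}=x^k$. This is (2) with weights proportional to $f_i^+(x^k)$.

We call the sequence *successful* if it has a cluster point in $C$. A successful sequence meets the stopping test $\rho(x^k)<\varepsilon$ in finitely many steps, for every $\varepsilon>0$.

We consider two types of problems. For each we define a set $N(x)$ containing $\nu(x)$.

*Regular type.* Each $f_i$ is the sum of a convex function and a $C^1$ function. We put $N(x)=\sum_i f_i^+(x)\,\partial f_i(x)$.

*Projection type.* Here $f_i=\sqrt{\omega}\,d(\cdot,Q_i)$, where the sets $Q_i$ are closed and $\omega>0$ is of class $C^1$. We fix Borel selections $P_i(x)$ of nearest points in $Q_i$ and use

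$$\nu(x)=\omega(x)\sum_i\big(x-P_i(x)\big)+\tfrac12\sum_i\|x-P_i(x)\|^2\,\nabla\omega(x). \tag{4}$$

We let $N(x)$ consist of all limits of $\nu(y^s)$ along sequences $y^s\to x$. For $\omega=1$, (3) is Pierra's extrapolated projection method.

In both cases $N$ is locally bounded and has closed graph. The set of *infeasible stationary points* is

$$Z=\{x\notin C\mid 0\in N(x)\}.$$

A point $p\in Z$ is *nondegenerate* if $F$ is of class $C^3$ near $p$ and $F''(p)$ has $n$ distinct nonzero eigenvalues. Let $e_1,\dots,e_n$ be corresponding orthonormal eigenvectors. A nondegenerate point is *twisted* if

$$F'''(p)(e_j,e_j,e_l)\ne0\qquad\text{for all } j\ne l.$$

Our growth condition is that, for some $r_0$,

$$\langle v,x\rangle\ge\rho(x)^2,\qquad (\|x\|\ge r_0,\ v\in N(x)). \tag{5}$$

A *flat* is an affine subspace of positive dimension. It is *invariant* if $\nu$ is tangent to it at each of its points.

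**THEOREM 1.** *Let the consistent problem (1) be of regular or projection type. Suppose that (5) holds and that all points of $Z$ are nondegenerate.*

*(a) If all points of $Z$ are twisted, then for every $x^0\notin Z$ the RGM sequence is almost surely successful.*

*(b) Suppose that all $f_i$ are of class $C^1$. The RGM sequence is almost surely successful for every $x^0\notin Z$ if and only if every invariant flat meets $C$.*

*(c) Suppose that the problem is of regular type, and that each point of $C$ has a neighborhood on which $d(x,C)\le\kappa\rho(x)$ for some constant $\kappa$. Then almost every successful sequence converges to a point of $C$, at an R-linear rate.*

Next consider systems

$$g_1(x)\le0,\ \dots,\ g_m(x)\le0,\qquad h_1(x)=\dots=h_{m'}(x)=0 \tag{6}$$

of real polynomials of degree at most $\ell$. Such a system has *no solution at infinity* if the system formed by its homogeneous parts of degree $\ell$ has no nonzero real solution. When $m'\ge n$, this is true generically.

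**THEOREM 2.** *Fix $n,m,m'$ and $\ell\ge3$. Outside a semialgebraic set of positive codimension in the space of coefficients, every consistent system (6) with no solution at infinity has the following properties. The set $Z$ is finite. For every $x^0\notin Z$, the RGM sequence almost surely converges to a solution, at an R-linear rate. Moreover, for every $\varepsilon>0$ there are $K>0$ and $\theta<1$, depending on the system, $x^0$ and $\varepsilon$, such that*

$$\mathbb P\big(\rho(x^j)\ge\varepsilon\ \text{for all } j\le k\big)\le K\theta^k,\qquad(k\in\mathbb N). \tag{7}$$

In the last theorem the sets need no genericity or regularity. Let $\Omega$ be the open set of positive polynomials of degree four whose leading form is positive definite. Scaling by $\omega\in\Omega$ does not change the solution set.

**THEOREM 3.** *Let $Q_i$, $(i\in I)$, be compact semialgebraic sets with a common point. Let $P_i$ be semialgebraic nearest-point selections, for instance the lexicographically smallest ones. For all $\omega\in\Omega$ outside a semialgebraic set of positive codimension, $Z$ is finite, and the sequence (3)–(4) is almost surely successful for every $x^0\notin Z$.*

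## 3. Proof of Theorem 1

The cluster set of an unsuccessful sequence must be stable under the admissible steps. Near an infeasible stationary point these steps can be arbitrarily long. We show that this forces the cluster set to contain a whole flat, and to coincide with that flat in some open set.

We first record two facts. In the regular case, given $z$ and $\varepsilon>0$, all $x,y$ near $z$ satisfy

$$f_i(y)\ge f_i(x)+\langle\xi,y-x\rangle-\varepsilon\|y-x\|,\qquad(\xi\in\partial f_i(x)). \tag{8}$$

Since $t\mapsto (t^+)^2/2$ is convex, it follows that, in a smaller neighborhood,

$$F(y)\ge F(x)+\langle v,y-x\rangle-\varepsilon\|y-x\|,\qquad(v\in N(x)). \tag{9}$$

In the projection case, each $v\in N(x)$ is given by (4) for some nearest points $p_i\in Q_i$. The function $G(y)=\frac12\omega(y)\sum_i\|y-p_i\|^2$ then satisfies

$$G\ge F,\qquad G(x)=F(x),\qquad \nabla G(x)=v. \tag{10}$$

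By (9) and (10), $N(x)=\{\nabla F(x)\}$ wherever $F$ is differentiable. Hence the points of $Z$ are isolated and $Z$ is countable. By (5), they have norm less than $r_0$.

For $v\ne0$, define the segment

$$S(x,v)=\{x-\alpha\rho(x)^2v/\|v\|^2\mid 0\le\alpha\le2\}.$$

A *trap* is a nonempty closed set $R$, disjoint from $C$ and without isolated points, such that for every $x\in R\setminus Z$ there is a $v\in N(x)$ with $S(x,v)\subset R$.

**LEMMA 1.** *If $x^0\notin Z$, then almost surely the sequence is successful or its cluster set is a trap.*

*Proof.* Let $R$ be the cluster set. If $\|x^k\|\ge r_0$ and $x^k\notin C$, then (5) gives

$$\|x^{k+1}\|^2\le\|x^k\|^2-\alpha_k(2-\alpha_k)\rho(x^k)^4/\|\nu(x^k)\|^2. \tag{11}$$

So the sequence is bounded or returns infinitely often to the ball of radius $r_0$. Thus $R\ne\emptyset$.

Given the past, and provided $x^k\notin C\cup Z$, the point $x^{k+1}$ is uniform on $S_k=S(x^k,\nu(x^k))$. Hence almost surely no iterate lies in $Z$.

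Let $\pi_k(U)$ be the conditional probability that $x^{k+1}\in U$. By Lévy's extension of the Borel–Cantelli lemmas [20, §12.15], almost surely a given Borel set $U$ is visited infinitely often if and only if $\sum_k\pi_k(U)=\infty$. We use this simultaneously for all rational open balls and for the sets

$$B_{p,\delta}=\{\|y-p\|<\delta\},\qquad A_{p,\delta}=\{\delta\le\|y-p\|\le2\delta\},$$

with $p\in Z$ and $\delta>0$ rational. Suppose that $R\cap C=\emptyset$.

Let $x\in R\setminus Z$. Along a subsequence, $x^k\to x$ and $\nu(x^k)\to v\in N(x)$, where $v\neq0$. If a rational open ball $U$ meets $S(x,v)$, then $\liminf\pi_k(U)>0$ along this subsequence. So $U$ is visited infinitely often. It follows that $S(x,v)\subset R$, and in particular $x$ is not isolated.

Let $p\in R\cap Z$. Since $\rho^2/\|\nu\|\to\infty$ at $p$, for small $\delta$ no segment $S_k$ is contained in the closed ball of radius $2\delta$ about $p$. If $S_k$ meets $B_{p,\delta}$, it therefore has length at least $\delta$ in $A_{p,\delta}$. Thus $\pi_k(B_{p,\delta})\le2\pi_k(A_{p,\delta})$. The ball is visited infinitely often, so the annulus is too. Hence $p$ is not isolated in $R$. □

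**LEMMA 2.** *Every trap $R$ contains a point $p\in Z$ which is a local minimizer of $F$ on $R$.*

*Proof.* Take a closed ball $B$, centered at the origin, of radius greater than $r_0$ and meeting $R$. For each $x\in(R\cap B)\setminus Z$ there is a $v\in N(x)$ such that

$$x-tv\in R\cap B\qquad\text{for all small }t>0. \tag{12}$$

On the boundary of $B$ this uses (5). Let $p$ minimize $F$ on $R\cap B$. As $Z$ lies in the interior of $B$, it suffices to show that $p\in Z$. Suppose not.

In the projection case, (10) gives $F(p-tv)<F(p)$ for small $t$, contradicting (12).

In the regular case, the directional derivative of $F$ at $p$ is the support function of the compact convex set $N(p)$, which does not contain $0$. So there are a unit vector $u$ and $c>0$ such that $z=p+\tau u$ satisfies $F(z)\le F(p)-c\tau$ for small $\tau>0$. Let $x$ be a point of $R\cap B$ nearest to $z$. Then $\|x-z\|\le\tau$, and $x\notin Z$ if $\tau$ is small. By (9) with $\varepsilon=c/2$,

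$$\langle v,x-z\rangle\ge F(x)-F(z)-c\tau/2>0,\qquad(v\in N(x)).$$

Now (12) gives points of $R\cap B$ nearer to $z$ than $x$, a contradiction. □

Fix $R$ and $p$ as in Lemma 2. Let $H=F''(p)$ have eigenvalues $\sigma_j$ and orthonormal eigenvectors $e_j$. For $J\subset\{1,\dots,n\}$, put $E_J=\operatorname{span}\{e_j\mid j\in J\}$. In the next two lemmas we translate $p$ to the origin and use coordinates in this basis. Let $T$ be the tangent cone of $R$ at $0$, that is, the set of limits of $y^s/t_s$ with $y^s\in R$ and $t_s\downarrow0$. Since $0$ is not isolated in $R$, we have $T\neq\{0\}$.

The next proof uses the classical fact that reciprocal eigenvalues, taken as step sizes, make the gradient method terminate on a quadratic. Treating such parameters as controls is a familiar idea in numerical linear algebra (cf. [11]).

**LEMMA 3.** *Let $v\in T\setminus\{0\}$ and $J=\{j\mid v_j\ne0\}$. Then $\sigma_j>0$ for all $j\in J$, and $E_J\subset R$.*

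*Proof.* Near $0$ we have $\|\nabla F(x)\|=O(\|x\|)$, while $\rho$ is bounded away from zero. Hence, for some $c>0$ and all small nonzero $x\in R$,

$$x-\lambda\nabla F(x)\in R,\qquad(0\le\lambda\le c\|x\|^{-2}). \tag{13}$$

Let $y^s/t_s\to u\in T\setminus\{0\}$. Apply (13) to $y^s$, first with a fixed $\lambda$ and then with $\lambda=1/t_s$. Both choices are allowed for large $s$. Passing to the limit gives

$$(\mathrm{Id}-\lambda H)T\subset T\quad(\lambda\ge0),\qquad -HT\subset R. \tag{14}$$

Local minimality gives $\langle Hu,u\rangle\ge0$ on $T$. The vector $\prod_{\sigma_j>0}(\mathrm{Id}-H/\sigma_j)v$ lies both in $T$ and in the negative eigenspace of $H$, so it is zero. This product is injective on that eigenspace. Therefore $\sigma_j>0$ for $j\in J$.

For $\lambda\in(0,\infty)^J$ put $q_\lambda(t)=\prod_{j\in J}(1-\lambda_jt)$. The map

$$\lambda\longmapsto\big(q_\lambda(\sigma_j)\big)_{j\in J} \tag{15}$$

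vanishes at $\lambda^*=(1/\sigma_j)_{j\in J}$. Its Jacobian there is diagonal, with the nonzero entries $-\sigma_j\prod_{l\in J\setminus\{j\}}(1-\sigma_j/\sigma_l)$. So it is a local diffeomorphism at $\lambda^*$.

Consequently the vectors $q_\lambda(H)v$, which belong to $T$, cover a neighborhood of $0$ in $E_J$. Since $T$ is a cone, $E_J\subset T$. By (14), $E_J=-HE_J\subset R$. □

Choose $v\in T$ for which $J$ has the largest possible cardinality, and write $E=E_J$. Since $R$ misses $C$, we have $E\neq\mathbb R^n$. Put $\gamma=1/(2\sqrt n)$ and

$$O=\{x\mid 0<\|x\|<\delta,\ \ x_j>\gamma\|x\|\ \text{for all }j\in J\}.$$

This set is open and meets $E$.

**LEMMA 4.** *If $\delta$ is small enough, then $R\cap O=E\cap O$, and $\nabla F(x)\in E$ for all $x\in E\cap O$.*

*Proof.* Write $x=x'+x''$ with $x'\in E$ and $x''\perp E$. By the maximality of $J$, for each fixed $\beta>0$,

$$\|x''\|/\|x\|\to0\quad\text{as }x\to0\text{ in }R\text{ with }\min_{j\in J}|x_j|\ge\beta\|x\|. \tag{16}$$

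For $l\notin J$ we have $q_{\lambda^*}(\sigma_l)\ne0$. Using (15), we can therefore choose $0<\eta<1/2$ and $\lambda$ near $\lambda^*$ so that $q=q_\lambda$ satisfies

$$q(\sigma_j)=\eta\quad(j\in J),\qquad |q(\sigma_l)|\ge4\eta\quad(l\notin J).$$

Let $\Phi$ be the composition, in any fixed order, of the maps $x\mapsto x-\lambda_j\nabla F(x)$, $(j\in J)$. It is $C^2$ near $0$, with $\Phi(0)=0$ and $\Phi'(0)=q(H)$. By (13), it maps all sufficiently small points of $R$ into $R$.

We claim that, for small $\delta$,

$$\|\Phi^s(x)\|\le3\eta^s\|x\|,\qquad(x\in R\cap O,\ s\in\mathbb N). \tag{17}$$

Put $u_s=\Phi^s(x)/(\eta^s\|x\|)$. We show by induction that $\|u_s'-u_0'\|\le\gamma/2$ and $\|u_s''\|\le1$, which imply $\|u_s\|\le3$. Both hold for $s=0$. If they hold up to $s$, Taylor's formula gives

$$\|u_{t+1}-u_t'-\eta^{-1}q(H)u_t''\|\le K_0\eta^t\delta,\qquad(t\le s),$$

with $K_0$ independent of $x$, $t$ and $\delta$. Take $\delta\le\gamma/(4K_0)$. Summing the components in $E$ gives $\|u_{s+1}'-u_0'\|\le\gamma/2$. Also $\|u_{s+1}\|\le K_1:=3\|q(H)\|/\eta+1$.

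Thus $\Phi^{s+1}(x)$ is a point of $R$ of norm at most $K_1\delta$ which satisfies the condition in (16) with $\beta=\gamma/(2K_1)$. If $\delta$ is small, independently of $s$, then (16) gives $\|u_{s+1}''\|\le\|u_{s+1}\|/K_1\le1$. This proves (17).

We finish with the usual cone argument for the uniqueness of strong stable manifolds. Let $x\in R\cap O$. Then $x'\in E\cap O\subset R$, so (17) applies to both $x$ and $x'$. Put $\Delta_s=\Phi^s(x)-\Phi^s(x')$. For small $\delta$,

$$\|\Delta_{s+1}-q(H)\Delta_s\|\le\tfrac\eta2\|\Delta_s\|.$$

If $\|\Delta_s'\|\le\|\Delta_s''\|$, this implies

$$\|\Delta_{s+1}'\|\le2\eta\|\Delta_s''\|,\qquad\|\Delta_{s+1}''\|\ge3\eta\|\Delta_s''\|.$$

Since $\Delta_0=x''$, induction and (17) give $(3\eta)^s\|x''\|\le6\eta^s\|x\|$ for all $s$. Hence $x''=0$.

Finally, if $x\in E\cap O$, then $x-t\nabla F(x)\in R\cap O\subset E$ for small $t>0$. So $\nabla F(x)\in E$. □

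*Proof of (a).* By Lemma 1, it suffices to show that there is no trap. If there were one, take $E$ and $O$ as above, and take $l\notin J$. For $w\in E\cap O$ and small $t>0$, Lemma 4 gives

$$0=\langle\nabla F(tw),e_l\rangle=\tfrac12t^2F'''(0)(w,w,e_l)+o(t^2).$$

So the quadratic form $F'''(0)(w,w,e_l)$ vanishes on an open subset of $E$, and hence on $E$. Taking $w=e_j$ with $j\in J$ contradicts the assumption that $p$ is twisted. □

*Proof of (b).* We return to the original coordinates. An invariant flat which misses $C$ contains points outside the countable set $Z$. A sequence started at such a point stays in the flat and is not successful.

For the converse, by Lemma 1 it suffices to show that every trap $R$ contains an invariant flat. Here $\nu=\nabla F$ is continuous. Let $\mathcal L$ be the countable family of flats contained in $R$ that pass through a point $p\in Z$ and are spanned by eigenvectors of $F''(p)$.

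Fix $x\in R\setminus Z$. Consider the points reachable from $x$ by finitely many steps (3), each starting outside $Z$ and having a factor in $(0,2)$. Their closure $R_x$ lies in $R$. It has no isolated points, since each reachable point lies on a nondegenerate segment in $R_x$. By the continuity of $\nu$, it is a trap. Lemmas 2–4 give a flat $L\in\mathcal L$ and an open set $O$ with $\emptyset\neq R_x\cap O\subset L$.

Choose a sequence of such steps $x=y^0,y^1,\dots,y^s$ with $y^s\in O$. We show by backward induction that $R_x$ is contained in $L$ near each $y^t$. Suppose this holds near $y^{t+1}$, and let $y\in R_x$ be close to $y^t$. A nondegenerate part of the segment $S(y,\nu(y))\subset R_x$ lies near $y^{t+1}$, hence in $L$. Since $L$ is affine, $y\in L$.

For $t=0$, we conclude that $x\in L$ and that $\nu(x)$ is tangent to $L$. So every $x\in R\setminus Z$ lies in a member of $\mathcal L$ to which $\nu(x)$ is tangent.

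Now take $L_0\in\mathcal L$ of maximal dimension. The other members meet $L_0$ in proper affine subspaces. The points of $L_0\setminus Z$ lying in no other member are therefore dense in $L_0$. At these points $\nu$ is tangent to $L_0$. By continuity, $L_0$ is invariant. □

*Proof of (c).* The local estimate is Polyak's argument (cf. [6], [16]). Fix $z\in C$ and a small ball $B$ of radius $r$ about $z$. For $x\in B\setminus C$, let $y$ be a nearest point of $C$ and put $d=\|x-y\|$. By (8) and the error bound, if $r$ is small,

$$\langle\nu(x),x-y\rangle\ge\sum_if_i^+(x)\big(f_i(x)-\varepsilon d\big)\ge\tfrac56\rho(x)^2.$$

Also $\|\nu\|\le M\rho$ on $B$ for some $M$. Hence $a=\rho(x)^2/\|\nu(x)\|$ satisfies $d/(\kappa M)\le a\le\frac65d$. Since $\mathbb E\alpha_k=1$ and $\mathbb E\alpha_k^2=\frac43$, the next iterate $x^+$ satisfies

$$\mathbb E\,d(x^+,C)^2\le d^2-\tfrac53a^2+\tfrac43a^2\le\theta^2d^2$$

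for some $\theta<1$. If $\tau$ is the exit time from $B$, it follows that

$$\mathbb E\big[\|x^{k+1}-x^k\|\,\mathbf 1_{k<\tau}\big]\le\tfrac65\theta^kd(x^0,C).$$

By Markov's inequality, $\mathbb P(\tau=\infty)\ge\frac12$ whenever $x^0$ is close enough to $z$. On this event, $\sum_k\theta^{-k/2}\|x^{k+1}-x^k\|<\infty$ and $d(x^k,C)\to0$ almost surely.

Let $A$ be the event of R-linear convergence to a point of $C$. We have found an open set $U\supset C$ such that $\mathbb P(A\mid x^0,\dots,x^k)\ge\frac12$ whenever $x^k\in U$. A successful sequence visits $U$ infinitely often. By Lévy's zero–one law [20, §14.2], these conditional probabilities converge almost surely to $\mathbf 1_A$. So $A$ holds for almost every successful sequence. □

## 4. Proofs of Theorems 2 and 3

We use three standard facts from semialgebraic geometry [8, Chapters 4 and 7].

- A semialgebraic map on $\mathbb R^n$ is $C^3$ outside a closed semialgebraic set of dimension less than $n$.
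- The frontier $\overline A\setminus A$ of a nonempty semialgebraic set has smaller dimension than $A$.
- In a semialgebraic family indexed by a set of dimension at most $s$, if every member has codimension greater than $s$, then the union has positive codimension.

In the space of 3-jets at a point, let $\mathcal B$ consist of the jets which have zero gradient but are not both nondegenerate and twisted. This set is semialgebraic. Generic symmetric matrices have simple nonzero eigenvalues. For each such matrix, twistedness fails only on finitely many hyperplanes of cubic forms. Hence $\mathcal B$ has codimension at least $n+1$.

*Proof of Theorem 2.* Fix $x\in\mathbb R^n$. Since $\ell\ge3$, the 3-jets at $x$ of the polynomials in (6) can be prescribed independently. Each of the following sets of systems has codimension at least $n+1$.

(i) Systems with $x\notin C$, no $g_i(x)$ equal to zero, and the jet of $F$ at $x$ in $\mathcal B$. Near $x$, $2F$ is a sum of squares of some of the polynomials, and one of them, $u$, has $u(x)\ne0$. Multiplication by $u$ is invertible on 3-jets. So the map from coefficients to the jet of $F$ is a submersion.

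(ii) Systems with $x\notin C$, some $g_i(x)=0$, and $\nabla F(x)=0$. These impose one condition on the values and $n$ independent linear conditions on the gradients.

(iii) Systems in which some $s\ge1$ of the polynomials vanish at $x$ and have dependent gradients there. For $s\le n$ the codimension is $s+(n-s+1)$. For $s>n$ it is at least $s$.

Exclude the union of these sets over all $x$; it has positive codimension. For any remaining system, every point of $Z$ is nondegenerate and twisted. Being discrete and semialgebraic, $Z$ is finite. At each solution the active gradients are independent, so the inverse function theorem gives the error bound of Theorem 1(c).

If there is no solution at infinity, then $\rho(x)\ge c\|x\|^\ell$ for large $x$. Euler's identity gives

$$\langle\nu(x),x\rangle=\ell\rho(x)^2+O(\|x\|^{2\ell-1}),$$

which implies (5). Parts (a) and (c) of Theorem 1 now give the convergence.

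We obtain (7) by a standard drift argument (cf. [13]). Put $X=\{\rho\ge\varepsilon\}\setminus Z$. Terms involving $Z$ are omitted if it is empty. On $X$ the quantity $\rho^2/\|\nu\|$ has three properties:

- It is bounded away from zero.
- It is at least $c\|x\|$ for large $x$.
- On bounded sets it is $O(1+1/d(x,Z))$.

By the first, $\mathbb E\,d(x^+,Z)^{-1/2}$ is bounded on $X$. By the other two and (11), there are $\theta_0\in(0,1)$ and $b_0$ such that

$$\mathbb E\|x^+\|^{1/2}\le\theta_0\|x\|^{1/2}+b_0+b_0\,d(x,Z)^{-1/2}.$$

Put $V(x)=\|x\|^{1/2}+(b_0/\theta_0)\,d(x,Z)^{-1/2}$, and let $\Pi$ be the transition operator killed on leaving $X$. Then $\Pi V\le\theta_0V+\text{const}$. Hence there is a $b>0$ with $\Pi^sV\le\theta_0V+b$ for all $s\ge1$.

The set $Y=\{x\in X\mid V(x)\le2b/(1-\theta_0)\}$ is compact. By Fatou's lemma, the probability of entering $\{\rho<\varepsilon\}$ within $s$ steps is lower semicontinuous on $X$. At each point it is positive for some $s$. So there are $s$ and $c>0$ with $\Pi^s1\le1-c$ on $Y$.

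Put $W=1+cV/(2b)$. Then

$$\Pi^sW\le1-\frac c2+\theta_0\frac{cV}{2b}\ \text{ on }Y,\qquad \Pi^sW\le1+\frac{1+\theta_0}{2}\cdot\frac{cV}{2b}\ \text{ on }X\setminus Y.$$

Since $V$ is bounded away from zero on $X\setminus Y$, we get $\Pi^sW\le\theta_1W$ for some $\theta_1<1$. As $W\ge1$, this proves (7). □

*Proof of Theorem 3.* The sets $Q_i$ are bounded, and $\langle\nabla\omega(x),x\rangle=(4+o(1))\omega(x)$ at infinity. So (4) gives $\langle v,x\rangle=(3+o(1))\rho(x)^2$, uniformly for $v\in N(x)$. Thus (5) holds.

Let $\Sigma$ be a closed semialgebraic set of dimension less than $n$ outside which $P=(P_i)_{i\in I}$ is $C^3$. Let $\Gamma$ be the part of the closure of the graph of $P$ lying over $\Sigma\setminus C$. It is contained in the union of the graph over $\Sigma$ and the frontier of the whole graph. So $\dim\Gamma<n$. For $(x,(p_i))\in\Gamma$, the equation

$$\omega(x)\sum_i(x-p_i)+\tfrac12\sum_i\|x-p_i\|^2\,\nabla\omega(x)=0$$

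imposes $n$ independent linear conditions on $\omega$, because the coefficient of $\nabla\omega(x)$ is positive. Hence $Z\cap\Sigma=\emptyset$ for all $\omega$ outside a set of positive codimension.

For $x\notin\Sigma\cup C$, the function $\sum_id(\cdot,Q_i)^2$ is positive and $C^3$ near $x$. The linear map from $\omega$ to the 3-jet of $F$ at $x$ is therefore onto. So the $\omega$ for which this jet lies in $\mathcal B$ form a set of codimension at least $n+1$. Exclude the union of these sets as well.

For each remaining $\omega$, all points of $Z$ are nondegenerate and twisted. Being discrete and semialgebraic, $Z$ is finite. Theorem 1(a) completes the proof. □

## 5. Comments, applications and examples

### 5.1. Convex and convex-concave problems

If all $f_i$ are convex and $z\in C$, then $\langle v,x-z\rangle\ge\rho(x)^2$ for every $x$ and every $v\in N(x)$. So $Z$ is empty, and (5) holds once $z$ is taken as the origin. Theorem 1 retains this inequality only outside a ball.

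The convex-concave problems of [1, Section 5.5] are of regular type when their concave functionals are $C^1$. Theorem 1(a) applies to them if (5) holds and the points of $Z$ are nondegenerate and twisted.

### 5.2. A constant relaxation factor does not suffice

Fix $\alpha\in(0,2)$. For one equation $h(x)=0$ on $\mathbb R$, the step is $x\mapsto x-\alpha h(x)/h'(x)$. Choose $h$ of degree five with

$$h(\pm1)=1,\qquad h'(\pm1)=\pm\alpha/2,\qquad h''(1)=\alpha(\alpha-1)/4.$$

The step exchanges $1$ and $-1$, and its derivative vanishes at $1$. This attracting cycle persists under perturbation. So the method fails on an open set of polynomials and initial points, although each of these polynomials has a real root.

On the other hand, by Theorem 2 and Fubini's theorem, almost every sequence $(\alpha_k)$, once fixed, works for almost every initial point and almost every system covered by that theorem.

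### 5.3. Invariant flats do occur

Consider the system $x_1^2-x_2^2+1=0$, $2x_1x_2=0$. Its only infeasible stationary point is the origin, where the Hessian eigenvalues are $\pm2$. The $x_1$-axis is invariant and contains no solution. So nondegeneracy alone does not suffice in Theorem 1.

Nor can the scaling in Theorem 3 be omitted. In $\mathbb R^3$, take

$$Q_1=\{(1,0,0),(0,3,0)\},\qquad Q_2=\{(-1,0,0),(0,3,0)\}.$$

With $\omega=1$, a sequence started on the $x_3$-axis never leaves it.

### 5.4. Sharp local minima

Smoothness at the points of $Z$ cannot be dropped. Let $f(x)=1+|x|+x^2$ on $[-2,2]$. Continue $f$ smoothly so that it is negative somewhere and equals $x^2$ for large $|x|$. A step from $t\in(0,2]$ ends between $-(2+t)/(1+2t)$ and $t$. By symmetry, $[-2,2]$ is invariant, and it contains no solution.

For compact semialgebraic constraint sets, Theorem 3 avoids this difficulty by passing to distance functions, at the cost of computing projections.

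### 5.5. Limits of the results

Theorem 3 gives a feasible cluster point; we do not claim convergence of the whole sequence there. The weights in (3) involve all violated constraints, so they are generally not proper in the sense of [1]. Finally, the constants in (7) depend on the system, and we give no bound on them in terms of its size.
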